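# Tight Finite-Time Bounds and Exact Convergence Conditions for Elitist Evolutionary Computation in Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strengthening Chang's convergence theorem for $\epsilon$-greedy elitist evolutionary computation (EC) with explicit averaging, this paper determines, up to a universal constant factor, the worst-case expected number of generations in which the elitist is not optimal. The upper bound holds at every horizon, allows countably many solutions, and needs only bounded variances and a bounded expected return time of one optimal solution. We also give necessary and sufficient conditions on the exploration schedule for convergence in the best-expert and bandit settings. These conditions correct two of Chang's assertions and confirm his conjecture on the greedy bandit variant.

**Keywords:** Evolutionary computation, stochastic combinatorial optimization, finite-time analysis, level crossings, multi-armed bandit

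## I. INTRODUCTION

Let $A=\{1,\dots,n\}$ be a set of solutions, and let solution $i$ have value $\mu_i=E[r(i,w)]$. The reward $r(i,w)$ is integrable, and the law of $w$ is accessible only by sampling. The stochastic combinatorial optimization problem is to find $\mu^*=\max_i\mu_i$ and a member of $A^*=\{i:\mu_i=\mu^*\}$. We assume $A^*\ne A$ and write $\Delta=\inf_{i\notin A^*}(\mu^*-\mu_i)$.

Chang [5] adapted Rudolph's model of evolutionary computation (EC) [13] to this problem. His algorithm averages the rewards seen for each solution and carries an elitist $x(t)$ from one generation to the next. With probability $\epsilon_t$, the elitist is replaced by a random solution. His main theorem [5, Theorem 2.1] assumes Rudolph's conditions, $\epsilon_t\to0$, and $\sum_t\epsilon_t=\infty$. It asserts that $\Pr\{x(T)\in A^*\}\to1$ and that the best current average tends to $\mu^*$ almost surely (a.s.). It gives no finite-time guarantee.

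For related random search methods, Andradóttir [1], [2], [3] proved a.s. convergence when the reported solution is read from the whole history. Zhou and Jiang [17] proved it for blind search with growing samples and sub-Gaussian noise of known scale, and Zhou and Spall [18] give asymptotic rates for blind search. Work on noisy EC bounds first hitting times [16], describes stationary distributions [4], or certifies improvements by repeated queries [7]. The closest finite-time analysis is that of Kleinberg *et al.* [10], whose "follow the awake leader" rule underlies Chang's algorithm. Their benchmark is the best solution currently available, so it does not charge for the time spent waiting for a discarded optimum to return. To our knowledge, that cost has not been determined.

Our main result determines it (Theorems 2.2 and 2.3). Suppose the variances are at most $\sigma^2$ and the optimum returns to the population in expected time at most $H$. For illustration, let all other solutions have gap $\Delta\le\sigma$, and let $H\ge8$ and $\epsilon_t\le1/H$. Then the worst-case value of $\sum_{t\ge1}\Pr\{x(t)\notin A^*\}$ has the exact order

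$$(H+n)\frac{\sigma^2}{\Delta^2}+Hn\sqrt{\frac{\sigma}{\Delta}}+H\sum_{t\ge1}\epsilon_t .$$

Charging one waiting time to every inaccurate average would give $Hn\sigma^2/\Delta^2$. The true exponent of $\sigma/\Delta$ in the $Hn$ term is thus $1/2$ rather than $2$. The matching bounds are proved for every profile of gaps with a unique optimum.

Under first moments alone, Theorem 2.1 shows that the elitist converges in probability exactly when $\epsilon_t\to0$, and a.s. exactly when $\sum_t\epsilon_t<\infty$. The hypothesis $\sum_t\epsilon_t=\infty$ of [5] is therefore unnecessary. In fact, the a.s. assertion of [5] fails under it, and we give an estimator for which the assertion holds. Theorem 2.4 gives the exact conditions in the bandit setting.

## II. ELITIST-BASED EVOLUTIONARY COMPUTATION

Let $S_t\in A^m$ be the population at step $t$ and $\Lambda_t$ its set of members, with $\Lambda_0=\emptyset$. In the model of [13], [5], offspring arise by mating, recombination and mutation. Then $S_{t+1}$ is selected from a pool consisting of the offspring and the first $q\ge1$ parents. The assumptions used there are the following, with positive constants and with probabilities conditional on the past.

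**A1.** Each parent is the output of mating and recombination with probability at least $\delta_r$.

**A2.** There is a strongly connected directed graph on $A$ such that mutation follows any given edge with probability at least $\delta_m$.

**A3.** Each member of the pool is selected with probability at least $\delta_s$.

Assumption **A2′** strengthens A2 by requiring every ordered pair of solutions to be an edge.

We need less. Let $\mathcal F_t$ be the history through the end of step $t$, which includes $S_{t+1}$. The population may depend on past rewards in any way, subject to one condition.

**R.** There are $i^*\in A^*$ and $H<\infty$ such that $\tau_t=\min\{s>t:i^*\in\Lambda_{s-1}\}$ satisfies $E[\tau_t-t\mid\mathcal F_t]\le H$ for all $t\ge0$.

A1–A3 imply R by Rudolph's argument. Following a mutation path to $i^*$ gives $\Pr\{\tau_t\le t+n+1\mid\mathcal F_t\}\ge(\delta_r\delta_m\delta_s)^{n-1}$, so $\tau_t-t$ has a uniform geometric tail.

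Our lower bounds use the *two-slot EC* $S_t=(2,y_t)$, where the $y_t$ are independent draws from a distribution $\pi$ with full support. Here recombination returns a uniformly chosen parent and mutation redraws from $\pi$. Selection keeps the whole pool, which consists of the first parent and the single offspring. This EC satisfies A1, A2′ and A3.

Throughout, $\mathcal E_T=\sum_{t\le T}\epsilon_t$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### A. Best expert setting

Figure 1 restates Chang's algorithm. We write $n_{i,t}$ for the number of evaluations of $i$ through step $t$, $\hat\mu_{i,t}$ for their average, and $V_t=\max_{i\in A_t}\hat\mu_{i,t}$.

> Let $A_1$ consist of one uniformly drawn solution, and let $S_1$ be arbitrary. At step $t=1,2,\dots$:
>
> 1. Draw a fresh $w^t$ and evaluate $r(i,w^t)$ for each $i\in A_t$.
> 2. Toss a fresh coin $\xi_t$ with $\Pr\{\xi_t=1\}=\epsilon_t$. If $\xi_t=1$ (an *exploring* step), draw $x(t)$ uniformly from $A$. If $\xi_t=0$ (a *greedy* step), take $x(t)\in\arg\max_{i\in A_t}\hat\mu_{i,t}$.
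> 3. Produce $S_{t+1}$ and put $A_{t+1}=\{x(t)\}\cup\Lambda_t$.

*Fig. 1. The $\epsilon$-greedy elitist-based EC of [5].*

Let $X_{i,k}$ be the $k$th reward observed for $i$, and let $\bar X_{i,k}$ be the average of the first $k$. If $i$ is evaluated only finitely often, extend the sequence by independent copies. Since $\{i\in A_t\}\in\mathcal F_{t-1}$, each $X_{i,k}$ is independent of the earlier rewards of $i$ and of its first $k$ evaluation times. Hence $(X_{i,k})_{k\ge1}$ is i.i.d. and independent of the time at which $i$ is first evaluated. We never use independence between different solutions.

**Theorem 2.1:** Assume R.

(a) $\Pr\{x(T)\in A^*\}\to1$ if and only if $\epsilon_t\to0$. In that case $V_T\to\mu^*$ in probability.

(b) Almost surely $x(T)\in A^*$ for all large $T$ if and only if $\mathcal E_\infty<\infty$. In that case $V_T\to\mu^*$ a.s. For every schedule with $\mathcal E_\infty=\infty$, there is an instance satisfying A1–A3 on which $V_T$ a.s. fails to converge.

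(c) Let $\bar x(T)$ be a most frequent value among $x(1),\dots,x(T)$. If $\mathcal E_T/T\to0$, then a.s. $\bar x(T)\in A^*$ for all large $T$, and $\hat\mu_{\bar x(T),T}\to\mu^*$.

Part (b) refutes the a.s. assertion of [5, Theorem 2.1]. Part (c) repairs it for all schedules allowed there, using the most-visited estimator of [1].

*Proof:* Fix $0<\eta\le\Delta/2$. By the strong law, there is an a.s. finite $t_0$ such that $|\hat\mu_{i,t}-\mu_i|<\eta$ whenever $t>t_0$ and $i\in A_t$. (A solution evaluated finitely often eventually stays outside $A_t$.) After $t_0$, a greedy step at which $A_t$ meets $A^*$ selects an optimal solution and passes it to $A_{t+1}$. Therefore

$$s\ge t_0,\quad \tau_s\le T,\quad \xi_{s+1}=\dots=\xi_T=0\quad\Longrightarrow\quad x(T)\in A^*,\quad |V_T-\mu^*|<\eta. \tag{1}$$

(a) Take $s=T-\ell$. By Markov's inequality, the conclusion of (1) fails with probability at most
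$$\Pr\{t_0>T-\ell\}+H/\ell+\mathcal E_T-\mathcal E_{T-\ell}.$$
Let $T\to\infty$ and then $\ell\to\infty$. Conversely, $\Pr\{x(T)\notin A^*\}\ge\epsilon_T/n$.

(b) If $\mathcal E_\infty<\infty$, only finitely many steps explore, and every $\tau_s$ is finite. So (1) applies for all large $T$. If $\mathcal E_\infty=\infty$, the independent events $\{\xi_t=1,\ x(t)\notin A^*\}$ occur infinitely often.

For the last claim, take the two-slot EC with $r(1,\cdot)=1$ and all other rewards zero. The independent events $\{\xi_t=1,\ x(t)\ne1,\ y_t\ne1\}$ occur infinitely often, and each gives $V_{t+1}=0$. Also $V_{t+1}=1$ whenever $y_t=1$.

(c) The exploring steps a.s. have density zero. The indicator $I\{\tau_{t-\ell}>t\}$ is $\mathcal F_t$-measurable and has conditional mean at most $H/\ell$ given $\mathcal F_{t-\ell}$. Apply the strong law for bounded martingale differences to each residue class modulo $\ell$. It shows that the steps with $\tau_{t-\ell}>t$ have upper density at most $H/\ell$.

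Since $\ell$ is arbitrary, (1) shows that the steps with $x(t)\notin A^*$ have density zero. But $\bar x(T)$ has been the elitist at least $T/n$ times and has been evaluated at least $T/n-1$ times. Both claims follow. ■

We turn to the main result. Under R, a noisy solution may first appear at any prescribed step, so we bound the total number of errors. For $\eta>0$, let

$$M_T(\eta)=\#\{t\le T:\ \mu_{x(t)}\le\mu^*-\eta\ \text{ or }\ |V_t-\mu^*|\ge\eta\}.$$

In particular, $M_T(\Delta)$ counts every step with a suboptimal elitist.

**Theorem 2.2:** Assume R, and let $\sigma>0$ satisfy $\operatorname{Var}r(i,w)\le\sigma^2$ for all $i$. For $0<\eta\le\max\{\Delta,\sigma\}$, put
$$\Delta_i=\max\{\mu^*-\mu_i,\eta\},\qquad \kappa_i=\sigma/\Delta_i,\qquad \kappa=\sigma/\eta,\qquad v_i=\Pr\{n_{i,T}\ge1\}.$$
Then for every schedule and every $T$,

$$E M_T(\eta)\le C\Big[H\big(1+\mathcal E_T+\kappa^2\big)+\sum_{i\in A}v_i\Big(\kappa_i^2+H\min\{\kappa_i^2,\kappa_i,\sqrt\kappa\}\Big)\Big]. \tag{2}$$

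The bound also holds for countably infinite $A$, with any fixed distribution in place of the uniform one in Figure 1.

The proof needs two lemmas. In both, $X_1,X_2,\dots$ are i.i.d. with mean $\mu$ and variance at most $\sigma^2$, and $\bar X_k$ is the average of the first $k$. A crossing of the level $\theta$ is recorded by
$$\chi_k(\theta)=\big|I\{\bar X_k>\theta\}-I\{\bar X_{k+1}>\theta\}\big|.$$

**Lemma 2.1:**

(a) For $\delta>0$, $\sum_k\Pr\{\bar X_k\ge\mu+\delta\}\le2\sigma^2/\delta^2$. The same bound holds for the lower tail.

(b) For all $\theta$ and $K$, $\sum_{k\le K}E\chi_k(\theta)\le C\sqrt K$.

(c) If $\theta\ne\mu$ and $\rho=\sigma/|\theta-\mu|$, then $\sum_kE\chi_k(\theta)\le C\min\{\rho,\rho^2\}$.

Part (a) is a standard quantitative form of the Hsu–Robbins theorem [8]. Part (b) is close to the crossing estimate of Siegmund-Schultze and von Weizsäcker [14]. We prove it because we need a constant independent of the distribution.

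*Proof:* (a) Let $W_k=k(\bar X_k-\mu-\delta/2)$ and $W_0=0$. This random walk has drift $-\delta/2$. Spitzer's identity [15] and Kingman's bound [9] give
$$\sum_{k\ge1}\frac{EW_k^+}{k}=E\sup_{k\ge0}W_k\le\frac{\sigma^2}{\delta}.$$
Now sum the inequality $\Pr\{\bar X_k\ge\mu+\delta\}\le2EW_k^+/(k\delta)$. For the lower tail, replace $X_k$ by $-X_k$.

(b) We prove more. Let $W_k=y+Y_1+\dots+Y_k$ be any random walk with i.i.d. steps and any starting point $y$. We show that $I\{W_k>0\}$ changes at most $C\sqrt K$ times in expectation during $K$ steps. Part (b) follows on taking $W_k=k(\bar X_k-\theta)$.

Write $Q(Z,\lambda)=\sup_z\Pr\{z\le Z\le z+\lambda\}$. The Kolmogorov–Rogozin inequality [12] states that, with a universal $C_0$,
$$Q(W_k,\lambda)\le C_0\big[k(1-Q(Y_1,\lambda))\big]^{-1/2}\qquad(k\ge1,\ \lambda>0).$$

Suppose first that $\Pr\{Y_1\ge0\}\ge1/2$, and let $F$ be the distribution function of $Y_1$. An interval of length $\lambda/2$ misses either $[0,\infty)$ or $(-\infty,-\lambda]$. Hence $1-Q(Y_1,\lambda/2)\ge F(-\lambda)$, and
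$$\Pr\{0<W_k\le\lambda\}\le2C_0[kF(-\lambda)]^{-1/2}.$$
A downward change $W_k>0\ge W_{k+1}$ means $0<W_k\le-Y_{k+1}$. Conditioning on $Y_{k+1}$, its probability is at most
$$2C_0k^{-1/2}E\big[F(Y_1)^{-1/2}\big]\le4C_0k^{-1/2},$$
because $\Pr\{F(Y_1)\le u\}\le u$. Upward and downward changes alternate, so summing over $k$ proves the claim.

In the remaining case $\Pr\{Y_1\le0\}\ge1/2$. An upward change means $-Y_{k+1}<W_k\le0$, and the same estimate applies with the distribution function of $-Y_1$.

(c) Consider the block $2^j\le k<2^{j+1}$. A crossing in this block forces $|l(\bar X_l-\mu)|\ge2^j|\theta-\mu|$ for some $l\le2^{j+1}$. By Kolmogorov's maximal inequality, this has probability at most $2\rho^22^{-j}$.

Apply the strong Markov property just after the first crossing in the block. By the claim proved in (b), the conditional expected number of crossings in the block is at most $C2^{j/2}$. Finally,
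$$\sum_{j\ge0}2^{j/2}\min\{1,2\rho^22^{-j}\}\le C\min\{\rho,\rho^2\}.\qquad ■$$

For an interval $[a,b]$ of length $d>0$, define
$$\phi(v)=\frac{(v-a)^+-(v-b)^+}{d}=\frac1d\int_a^bI\{v>\theta\}\,d\theta,$$
$$h_k(v)=\phi(v)-E\,\phi\Big(\frac{kv+X_1}{k+1}\Big),\qquad \Gamma=\sum_{k\ge1}E|h_k(\bar X_k)|.$$

**Lemma 2.2:** We have $\Gamma\le C\sqrt{\sigma/d}$. If $\mu$ is at distance at least $\delta>0$ from $[a,b]$, then also $\Gamma\le C\min\{\sigma/\delta,\sigma^2/\delta^2\}$.

*Proof:* Since $h_k(\bar X_k)=E[\phi(\bar X_k)-\phi(\bar X_{k+1})\mid X_1,\dots,X_k]$,
$$E|h_k(\bar X_k)|\le\frac1d\int_a^bE\chi_k(\theta)\,d\theta .$$
Lemma 2.1(c) now gives the second claim. Lemma 2.1(b) shows that the terms with $k<K$ contribute at most $C\sqrt{K-1}$ to $\Gamma$.

For the remaining terms, let $f(v)=(v-\theta)^+$ with $\theta\in\{a,b\}$, and put
$$e_k=E[f(\bar X_{k+1})-f(\bar X_k)\mid X_1,\dots,X_k].$$
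The function $f$ is convex and 1-Lipschitz, so Jensen's inequality gives $e_k\ge-|\bar X_k-\mu|/(k+1)$. Hence
$$\sum_{k\ge K}Ee_k^-\le\sum_{k\ge K}\frac{\sigma}{\sqrt k\,(k+1)}\le\frac{2\sigma}{\sqrt K}.$$
For every $K'>K$, we also have
$$\sum_{k=K}^{K'-1}Ee_k=Ef(\bar X_{K'})-Ef(\bar X_K)\le\frac{2\sigma}{\sqrt K}.$$
As $|e_k|=e_k+2e_k^-$, it follows that $\sum_{k\ge K}E|e_k|\le6\sigma/\sqrt K$. Using both values of $\theta$,
$$\Gamma\le C\sqrt{K-1}+\frac{12\sigma}{d\sqrt K}.$$
Take $K=\lceil\sigma/d\rceil$. ■

*Proof of Theorem 2.2:* Put $d=\eta/3$, $a=\mu^*-2d$ and $b=\mu^*-d$. Let $h_{i,k}$ and $\Gamma_i$ be the quantities above for the rewards of solution $i$.

Set $J_0=0$. For $t\ge1$, set $J_t=1$ if $V_t\ge b$, set $J_t=0$ if $V_t\le a$, and otherwise set $J_t=J_{t-1}$. Call $s$ a *descent* if $J_{s-1}=1$ and $J_s=0$. Let $D$ be the number of descents up to $T$.

*Step 1: errors with $J_t=1$.* Suppose a greedy step $t$ with $J_t=1$ is counted by $M_T(\eta)$. Put $i=x(t)$, so that $\hat\mu_{i,t}=V_t>a$. If $\mu_i\le\mu^*-\eta$, then $V_t-\mu_i>\Delta_i-2d\ge\Delta_i/3$. Otherwise $\Delta_i=\eta$, and the step can be counted only because $V_t\ge\mu^*+\eta$. In both cases $\hat\mu_{i,t}\ge\mu_i+\Delta_i/3$.

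Distinct greedy steps have distinct pairs $(x(t),n_{x(t),t})$. Moreover, $\{n_{i,T}\ge1\}$ is independent of $(X_{i,k})_k$. By Lemma 2.1(a), the expected number of counted steps with $J_t=1$ is therefore at most
$$\mathcal E_T+18\sum_iv_i\kappa_i^2. \tag{3}$$

*Step 2: time spent with $J_t=0$.* Call $s$ a *trigger* if $s=0$, or $s$ is a descent, or $i^*\in A_s$ and $\hat\mu_{i^*,s}<b$. By Lemma 2.1(a), the expected number of triggers up to $T$ is at most $1+ED+18\kappa^2$.

Suppose $J_t=0$, and let $s\le t$ be the latest trigger. We claim that $t<\tau_s$. Otherwise $u=\tau_s$ lies in $(s,t]$ and is not a trigger. Then $V_u\ge\hat\mu_{i^*,u}\ge b$, so $J_u=1$ and a descent occurs in $(u,t]$. This contradicts the choice of $s$.

Thus the steps with $J_t=0$ are covered by the intervals $[s,\tau_s)$, where $s$ ranges over the triggers. The event that $s$ is a trigger belongs to $\mathcal F_s$, so R gives
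$$E\,\#\{t\le T:J_t=0\}\le H\big(1+ED+18\kappa^2\big). \tag{4}$$

*Step 3: the number of descents.* The leader may change many times while $V_t$ falls from $b$ to $a$, so a descent need not be a passage of any single average through $[a,b]$. We apply Doob's upcrossing device to $\phi(V_t)$ instead.

Let $[s,s']$ be a maximal run of steps in $[1,T-1]$ with $J_t=1$. Then $\phi(V_s)=1$, and the differences $\phi(V_t)-\phi(V_{t+1})$ over the run sum to $1-\phi(V_{s'+1})$. This is nonnegative, and it equals one if $s'+1$ is a descent. Hence
$$D\le\sum_{t=1}^{T-1}J_t\big(\phi(V_t)-\phi(V_{t+1})\big).$$

An exploring step contributes at most one. At a greedy step, put $i=x(t)$ and $k=n_{i,t}$. Then $V_t=\bar X_{i,k}$. Because the elitist is evaluated again,
$$V_{t+1}\ge\frac{k\bar X_{i,k}+r(i,w^{t+1})}{k+1}.$$
Since $\phi$ is nondecreasing, at such a step
$$E\big[J_t(\phi(V_t)-\phi(V_{t+1}))\mid\mathcal F_t\big]\le|h_{i,k}(\bar X_{i,k})|.$$
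Each pair $(i,k)$ occurs at most once, and only if $n_{i,T}\ge1$. Therefore
$$ED\le\mathcal E_T+\sum_iv_i\Gamma_i. \tag{5}$$

Lemma 2.2 gives $\Gamma_i\le C\sqrt\kappa$ for every $i$. If $\mu_i=\mu^*$ or $\mu_i\le\mu^*-\eta$, then $\mu_i$ is at distance at least $\Delta_i/3$ from $[a,b]$, so also $\Gamma_i\le C\min\{\kappa_i,\kappa_i^2\}$. Any other $i$ can exist only if $\eta>\Delta$. In that case $\eta\le\sigma$ and $\kappa_i=\kappa\ge1$. In all cases,
$$\Gamma_i\le C\min\{\kappa_i^2,\kappa_i,\sqrt\kappa\}.$$
Combining this with (3)–(5) and $H\ge1$ proves (2). Neither finiteness of $A$ nor uniformity of the exploring draw was used. ■

For finite $A$ and $\mathcal E_\infty<\infty$, the bound (2) is uniform in $T$. The error probabilities of both $x(T)$ and $V_T$ are then summable, that is, both converge completely. The size of $A$ enters (2) only through the weights $v_i$, whose sum is the expected number of distinct solutions evaluated. If this number and $\mathcal E_T$ are $o(T)$, then $EM_T(\eta)=o(T)$ even for infinite $A$.

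The next theorem shows that no term of (2) can be improved, even under Rudolph's assumptions.

**Theorem 2.3:** Fix $n\ge2$, means $\mu_1>\mu_2\ge\dots\ge\mu_n$, $\sigma>0$, $H\ge8$, and a schedule with $\epsilon_t\le1/H$. Take $\eta=\Delta$, and let ties be broken by a fixed order. There are rewards with these means and variances at most $\sigma^2$, and an EC satisfying A1, A2′, A3 and R with this $H$, such that

$$\sum_{t\ge1}\Pr\{x(t)\ne1\}\ge c\Big[H\big(1+\mathcal E_\infty+\kappa^2\big)+\sum_{i\in A}\Big(\kappa_i^2+H\min\{\kappa_i^2,\kappa_i,\sqrt\kappa\}\Big)\Big]. \tag{6}$$

*Proof:* Use the two-slot EC with $\pi(1)=p:=2/H$, with $\pi(i)=p/n$ for $i\ge3$, and with the remaining mass on $2$. Then $E[\tau_t-t\mid\mathcal F_t]\le2+1/p\le H$. Every solution is evaluated infinitely often, and $y_t$ is independent of $x(t)$. Put $q_t=\Pr\{x(t)\ne1\}$ and $M=\sum_tq_t$. We may assume $M<\infty$ in each instance considered.

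*Step 1: two inequalities valid for all rewards.* The event $\{x(t)\ne1,\ y_t\ne1,\ \xi_{t+1}=0\}$ has probability at least $(1-2p)q_t$. On it, $1\notin A_{t+1}$ and $x(t+1)\ne1$. Adding the exploring case gives
$$q_{t+1}\ge(1-2p)q_t+\epsilon_{t+1}/2,\qquad q_1\ge1/2.$$
Call $t$ a *loss* if $1\in A_t$ and $x(t)\ne1$, and let $L$ be the expected number of losses. On the event above, $t+1$ is an error but not a loss, so $M\ge L+(1-2p)M$. Together with the summed recursion, this yields
$$1+\mathcal E_\infty\le8pM,\qquad L\le2pM. \tag{7}$$

*Step 2: the noise.* For a sequence of averages $\bar X_k$, let $N=\#\{k:\bar X_k>\mu_1\}$. Call $k$ an *upcrossing* if $\bar X_k>\mu_1$ and the most recent earlier average outside $[\mu_2,\mu_1]$, if there is one, lies below $\mu_2$. Let $U$ be the number of upcrossings. For each $i\ge2$, we construct a law $P_i$ with mean $\mu_i$ and variance at most $\sigma^2$ under which
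$$EN\ge c\kappa_i^2,\qquad EU\ge c\min\{\kappa_i^2,\kappa_i,\sqrt\kappa\}. \tag{8}$$

If $\kappa_i\le2$, put mass $\kappa_i^2/(\kappa_i^2+4)$ at $\mu_i+2\Delta_i$ and the rest at $\mu_i-\kappa_i^2\Delta_i/2$. The first observation exceeds $\mu_1$ with probability at least $\kappa_i^2/8$, which gives (8).

If $\kappa_i>2$, let $X_k=\mu_1+\sigma\zeta_k$, where $\zeta_k=\pm1$ has mean $-1/\kappa_i$. Put $W_k=\zeta_1+\dots+\zeta_k$. For $k\le\kappa_i^2$ we have $(1-\kappa_i^{-2})^k\ge1/4$.

Under the symmetric law $\Pr_0$ of the signs, $\Pr_0\{W_k>0\}\ge1/4$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
$$\Pr\nolimits_0\{W_k>0\}^2\le\Pr\{W_k>0\}\,(1-\kappa_i^{-2})^{-k}.$$
Thus $\Pr\{W_k>0\}\ge1/64$ for $k\le\kappa_i^2$, which proves the bound on $EN$.

Next let $1\le j\le\min\{\kappa_i^2,\kappa/2\}$. This range is nonempty because $\kappa\ge\kappa_i>2$. We have
$$\Pr\{W_{2j}=0\}=\binom{2j}{j}4^{-j}(1-\kappa_i^{-2})^j\ge\frac1{8\sqrt j}.$$
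Given $W_{2j}=0$, the event $\{W_{2j-1}=-1,\ W_{2j+1}=1\}$ has probability at least $1/8$. It makes $2j+1$ an upcrossing, since $\mu_1-\sigma/(2j-1)<\mu_2$. Summing over $j$ completes (8).

*Step 3: a noisy optimum.* Give solution 1 the law of $\mu_1+\mu_2-X$ with $X\sim P_2$, and make all other rewards deterministic. An evaluation that leaves the average of 1 below $\mu_2$ causes a loss, unless it occurs at step 1 or at an exploring step. By (7) and (8),
$$c\kappa^2\le L+1+\mathcal E_\infty\le10pM.$$
In this instance, therefore, $M\ge cH(1+\mathcal E_\infty+\kappa^2)$.

*Step 4: noisy rivals.* Now make the rewards of 1 and 2 deterministic. Call each $i\ge3$ a *rival*, give it the law $P_i$, and write $N_i,U_i$ for its counts. A greedy step at which an evaluated rival has average above $\mu_1$ is an error. At most two rivals are evaluated per step, so by (7),
$$\sum_{i\ge3}EN_i\le2(M+\mathcal E_\infty)\le6M. \tag{9}$$

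Divide time into periods by cutting after each step $t$ with $\xi_t=1$ or $y_t\ge3$. After the first step of a period, a rival is evaluated only if it was the greedy choice at the preceding step. Hence at most two rivals are evaluated in a period.

A rival whose average is below $\mu_2$ at a step $t\ge2$ is beaten by solution 2 and is not evaluated again in that period. So each rival completes at most one upcrossing per period.

Call a period starting at $s$ *regular* if $s\ge2$, $x(s-1)=1$, and none of its steps explores. A regular period evaluates at most one rival. If that rival completes an upcrossing, the period contains a step with $x(t)\ne1$, and the first such step is a loss.

An irregular period is the first period, or contains an exploring step, or follows an exploring step, or follows a step with $x(t)\ne1$ and $y_t\ge3$. The expected number of irregular periods is thus at most $1+2\mathcal E_\infty+pM$. By (7),
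$$\sum_{i\ge3}EU_i\le L+2(1+2\mathcal E_\infty+pM)\le36pM. \tag{10}$$
From (8)–(10), this instance has
$$M\ge c\sum_{i\ge3}\Big(\kappa_i^2+H\min\{\kappa_i^2,\kappa_i,\sqrt\kappa\}\Big).$$

The terms $i=1,2$ in (6) are each at most $2H\kappa^2$. So whichever of the two instances has the larger $M$ satisfies (6). ■

We remark that finite variance cannot be dropped either. In Step 4, give one rival an integrable law that is symmetric about its mean and has infinite variance. By Erdős's theorem [6], its averages satisfy $\sum_k\Pr\{|\bar X_k-\mu_i|>\delta\}=\infty$ for every $\delta>0$. Symmetry gives $EN_i=\infty$, and (9) then rules out $M<\infty$.

### B. Multi-armed bandit setting

In this setting only the elitist is sampled, apart from one initial evaluation of each new solution. Figure 2 gives the algorithm with a parameter $\beta\ge0$. Here $n_i$ and $\hat\mu_i$ denote the current count and average of $i$.

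> Initialize as in Figure 1. At step $t=1,2,\dots$:
>
> 1. Evaluate once each member of $A_t$ that has never been evaluated.
> 2. With probability $\epsilon_t$, draw $x(t)$ uniformly from $A_t$. Otherwise let $x(t)$ maximize the index $\hat\mu_i+\sqrt{\beta\ln t/n_i}$ over $A_t$.
> 3. Evaluate $x(t)$ on a fresh sample, produce $S_{t+1}$, and put $A_{t+1}=\{x(t)\}\cup\Lambda_t$.

*Fig. 2. The bandit elitist-based EC. The algorithm of [5] has $\beta=8$.*

For rewards in $[0,1]$ and a unique optimum, [5, Theorem 2.2] asserts convergence for $\beta=8$ whenever $\epsilon_t\to0$ and $\mathcal E_\infty=\infty$. The case $\beta=0$ is conjectured there. Call a schedule *consistent* if $\Pr\{x(T)\in A^*\}\to1$ for every finite problem with integrable rewards and every EC satisfying A1, A2′ and A3.

**Theorem 2.4:** For $\beta=0$, a schedule is consistent if and only if $\epsilon_t\to0$ and $\mathcal E_T\to\infty$. For $\beta>0$, it is consistent if and only if $\epsilon_t\to0$ and $\mathcal E_T/\ln T\to\infty$. The conditions remain necessary for problems with rewards in $[0,1]$ and a unique optimum.

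Thus the conjecture holds, without boundedness or uniqueness, while the assertion for $\beta=8$ fails for $\epsilon_t=1/t$. A related conflict between optimistic indices and last-iterate guarantees is studied in [11].

*Proof:* For sufficiency, put $\delta=\delta_r\delta_m\delta_s$. For $t\ge3$, the population $S_{t-1}$ is produced at step $t-2$, and it contains any given $i$ with conditional probability at least $\delta$. Hence
$$\Pr\{x(t)=i\mid\mathcal F_{t-3}\}\ge\delta\epsilon_t/n.$$
Lévy's extension of the Borel–Cantelli lemma states that the number of occurrences of adapted events is a.s. asymptotic to the sum of their conditional probabilities, wherever that sum diverges. Applying it to each residue class modulo 3 gives $\liminf_Tn_{i,T}/\mathcal E_T>0$ a.s.

Under the stated conditions, the index of every $i$ therefore tends to $\mu_i$ a.s. So implication (1) holds for some a.s. finite $t_0$. Since R holds, the proof of Theorem 2.1(a) gives consistency.

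For necessity, take $A=\{1,2\}$ and $S_t=(1,2,y_t)$. This is the two-slot construction with two retained parents, and it satisfies A1, A2′ and A3. Since $A_t=A$ for $t\ge2$, we have $\Pr\{x(t)=2\}\ge\epsilon_t/2$. Taking 1 to be the optimum shows that $\epsilon_t\to0$ is necessary.

Suppose $\beta=0$ and $\mathcal E_\infty<\infty$. Let $r(2,\cdot)=1/2$, and let $r(1,w)$ be Bernoulli with mean $3/4$. Choose $s\ge2$ with $\prod_{t>s}(1-\epsilon_t)>0$. With positive probability, all rewards of 1 through step $s$ are zero and no later step explores. Then $x(t)=2$ for all $t>s$, so the schedule is not consistent.

Now suppose $\beta>0$ and the schedule is consistent. For $1\le k\le t$, put
$$G(t,k)=\sqrt{\beta\ln t}\,\big(k^{-1/2}-(t+1-k)^{-1/2}\big).$$
Take deterministic rewards $r(1,\cdot)=\Delta$ and $r(2,\cdot)=0$, where $\Delta\in(0,1)$ is not one of the countably many values of $G$.

Let $Z_t$ be the count of solution 2 when the choice at step $t\ge2$ is made. Then $Z_2\le2$, and the two counts sum to $t+1$. A greedy step therefore chooses 2 exactly when $G(t,Z_t)>\Delta$. For $k\ge2$, define
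$$t_k=\min\{t\ge k:G(t,k)>\Delta\},\qquad \alpha_k=\Pr\{Z_{t_k}\le k\}.$$
The times $t_k$ are deterministic and finite, and they tend to infinity. Since $G(t,k)$ decreases in $k$, solution 2 is chosen at step $t_k$ with conditional probability at least $1/2$ on $\{Z_{t_k}\le k\}$. Thus $\alpha_k\le2\Pr\{x(t_k)=2\}\to0$.

If a greedy step $t$ raises the count from $j\ge2$ to $j+1$, then $t\ge t_j$, and so $Z_{t_j}\le j$. The probability that this increment is made by a greedy step is therefore at most $\alpha_j$.

Put $k=\lfloor\beta\ln T/(4\Delta^2)\rfloor$. Then $G(T,k)\to2\Delta$, so for large $T$ we have $t_k\le T$ and $\Pr\{Z_T>k\}\ge1-\alpha_k$. On the event $\{Z_T>k\}$, each of the increments $j=2,\dots,k$ has been made by an exploring or a greedy step. Taking expectations,
$$(k-1)(1-\alpha_k)\le\mathcal E_T+\sum_{j=2}^k\alpha_j=\mathcal E_T+o(k).$$
Hence $\liminf_T\mathcal E_T/\ln T\ge\beta/(4\Delta^2)$. As $\Delta$ can be arbitrarily small, $\mathcal E_T/\ln T\to\infty$. ■

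## III. CONCLUDING REMARKS

Exploration plays opposite roles in the two settings. In the best-expert setting, the population already supplies the necessary samples. The choice $\epsilon_t\equiv0$ then gives a.s. convergence, while each exploring step can cost order $H$ errors. In the bandit setting, convergence on all problems requires exploration, and a confidence bonus increases the amount required.

Theorem 2.3 concerns the algorithm of Figure 1 in the worst case over noise and population dynamics. It does not exclude smaller error counts for particular mutation operators or for other rules of choosing the elitist.
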